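# The cost of splitting for common fixed points of nonexpansive mappings in Lebesgue spaces and in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times two or more nonexpansive mappings, with a common fixed point in the unit ball, must be evaluated to bring all their residuals below $\varepsilon\le 1/4$. Suppose that the Banach space $X$ contains a contractively complemented copy of $X\oplus_pX$, as every space $L_p([0,1];E)$ does. We prove that this number lies between $1/(8\delta_X(8\varepsilon))-1$ and $1/\delta_X(\varepsilon)$, where $\delta_X$ is the modulus of convexity, for deterministic and randomized algorithms alike. It is therefore of order $\varepsilon^{-\max\{2,p\}}$ in $L_p$, $1<p<\infty$. In $L_1$ and $C[0,1]$ it is infinite, even after renorming, although one mapping costs $O(1/\varepsilon)$ in every norm. In a fixed dimension $d\ge2$, a norm that is not strictly convex has a cost of order between $1/\varepsilon$ and $\varepsilon^{-(d-1)}$. The maximum norm attains the upper end. The $\ell_1$ norm attains the lower end up to a logarithm: $O(d^2\varepsilon^{-1}\log(d/\varepsilon))$ evaluations of each mapping suffice.

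**Keywords.** Splitting Algorithm, Nonexpansive Mapping, Common Fixed Point, Modulus of Convexity, Oracle Complexity

**Mathematics Subject Classification:** 47H09; 47J26; 46B20; 68Q25

## 1 Introduction

Let $X$ be a real Banach space of dimension at least two, with closed unit ball $B$. Let $T_1,\dots,T_N:X\to X$, $N\ge2$, be nonexpansive mappings such that $S=\bigcap_j Fix(T_j)$ meets $B$. We are concerned with the problem

$$\text{Find } x\in X:\quad \operatorname{res}(x):=\max_j\|x-T_j(x)\|\le\varepsilon. \qquad (CF)$$

The mappings are accessible only through their separate values.

Duc and Muu [6] solve a strongly monotone equilibrium problem over $S$ in a Hilbert space. Their algorithm combines a gradient step with a convex combination $T=\sum_j\mu_jT_j$, and it rests on the identity $Fix(T)=S$ [6, Lemma 2.3]. Any method that produces nearly feasible points for such a bilevel problem solves (CF). The identity holds in strictly convex spaces [2], but it fails in $L_1$ and $C[0,1]$, which are natural spaces for integral equations like the one in [6]. Two questions arise. Where the identity holds, can some other use of the $T_j$ be essentially faster than averaging? Where it fails, can anything replace it?

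For a single mapping the geometry of the space matters little. Halpern's iteration reaches the residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations in every normed space, and this order cannot be improved in general (see [4, 13, 18, 20], and [21] for lower bounds in $\ell_p$). For a self-mapping of a cube in $\ell_p^d$, a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$ suffices. This was proved for $p=\infty$ in [3] and for all $p\in[1,\infty]$ in [8]. For several mappings, Krasnoselskii's argument [11, 12] gives an upper bound in uniformly convex spaces. We are not aware of published lower bounds for (CF) in terms of the geometry of $X$, nor of a polynomial bound in $\ell_1^d$.

We show that the geometry becomes decisive as soon as there are two mappings. If $X$ contains a contractively complemented copy of $X\oplus_pX$, then the complexity of (CF) is the reciprocal of the modulus of convexity, up to absolute constants in its argument and its value (Theorem 3.1). In these spaces, for fixed $N$ and in the same sense, no algorithm improves on the averaging scheme of [6]. In $\ell_1^d$, where averaging fails, we construct algorithms of a different kind, based on medians. The table lists the resulting numbers of evaluations of each mapping for $\varepsilon\le1/4$ and $d\ge2$.

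| Space | Evaluations needed for (CF) |
|---|---|
| $L_p[0,1]$, $\ell_p$, $1<p<\infty$ | $\Theta_p(\varepsilon^{-\max\{2,p\}})$ |
| $L_1[0,1]$, $L_\infty[0,1]$, $\ell_1$, $c_0$, $C[0,1]$, in any equivalent norm | no finite number suffices |
| $\ell_p^d$, $1<p<\infty$ | $O_p(d^2\log(1/\varepsilon))$ |
| $\ell_1^d$ | $\Omega(\varepsilon^{-1}+(d/\log d)^{1/3})$ and $O(d^2\varepsilon^{-1}\log(d/\varepsilon))$ |
| $\ell_\infty^d$ | $\Theta_d(\varepsilon^{-(d-1)})$ |

Several tools are borrowed. The upper bounds of Section 3 follow the arguments of [11, 12, 20]. Hiding a chain of random sign vectors is a device from lower bounds in convex optimization [5, 17]. Discarding candidates for the fixed point is the method of [3, 8], and Theorem 4.1(i) adapts the centerpoint argument of [8]. Our random weights play the same role as in the isolation lemma of [16].

Section 2 fixes the model of computation and collects three lemmas. Section 3 treats the averaging algorithms and the lower bounds in infinite dimension. Section 4 deals with finite-dimensional spaces and ends with a pair of integral equations.

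## 2 Preliminaries

**Definition 2.1.** *In one step, an algorithm chooses a point $x\in X$ and receives $T_1(x),\dots,T_N(x)$. The point may be any function of the earlier answers, and so may the final output.*

*(i) $Q(X,\varepsilon)$ is the least $k$ such that some deterministic algorithm with at most $k$ steps solves every instance of (CF).*

*(ii) $\widetilde Q(X,\varepsilon)$ is the least $k$ such that some random choice among these $k$-step algorithms solves each instance with probability at least $2/3$.*

*If there is no such $k$, the value is $\infty$.*

Clearly $\widetilde Q\le Q$. We suppress $N$ because all our bounds on these numbers hold for every $N\ge2$. The lower bounds use two mappings $T_+,T_-$, repeated if $N>2$, and the inequality

$$\operatorname{res}(x)\ge\tfrac12\|T_+(x)-T_-(x)\|. \tag{1}$$

In the upper bounds, $z^*$ denotes a point of $S\cap B$.

The modulus of convexity is the nondecreasing function

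$$\delta_X(t)=\inf\{1-\tfrac12\|a+b\|:\ a,b\in B,\ \|a-b\|\ge t\},\qquad 0\le t\le2.$$

The space is uniformly convex if $\delta_X(t)>0$ for all $t>0$. It is known that $\delta_X(t)/t$ is nondecreasing, and that for $1<p<\infty$ the moduli of $L_p$ and $\ell_p$ are of exact order $t^{\max\{2,p\}}$ [14, Section 1.e]. The first fact and the definition give the following lemma.

**Lemma 2.1.** *If $\|a\|,\|b\|\le\rho\le R$ and $R>0$, then $\frac12\|a+b\|\le\rho-R\,\delta_X(\|a-b\|/R)$.*

**Lemma 2.2.** *([15]) Let $F$ be a function of $n$ independent random signs which changes by at most $b$ when one sign is changed. Then $\Pr(F-\mathbb EF\ge t)\le\exp(-2t^2/(nb^2))$ for $t>0$.*

**Lemma 2.3.** *Let $m=2(k+1)$, and let $\sigma^1,\dots,\sigma^m$ be independent and uniform in $\{-1,1\}^n$. Suppose that they determine nonexpansive mappings $T_\pm$ with a common fixed point in $B$, and mappings $O_s:X\to X\times X$ $(s=1,\dots,k+1)$, such that*

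*(a) $O_s$ depends only on $\sigma^1,\dots,\sigma^s$;*

*(b) for every fixed $x$ and every value of $\sigma^1,\dots,\sigma^{s-1}$, the conditional probability that $(T_+(x),T_-(x))\ne O_s(x)$ is at most $1/m$;*

*(c) the two components of $O_{k+1}(x)$ are always more than $2\varepsilon$ apart.*

*Then $\widetilde Q(X,\varepsilon)>k$.*

*Proof.* Run a deterministic $k$-step algorithm, answering its $s$-th point $x^s$ with $O_s(x^s)$. Call its output $x^{k+1}$. By (a), $x^s$ depends only on $\sigma^1,\dots,\sigma^{s-1}$. By (b), with probability at least $1-(k+1)/m=1/2$ we have $O_s(x^s)=(T_+(x^s),T_-(x^s))$ for all $s\le k+1$. On this event the run coincides with the true run, and $\operatorname{res}(x^{k+1})>\varepsilon$ by (1) and (c).

Hence every randomized $k$-step algorithm has average success probability at most $1/2$ over these finitely many instances. □

## 3 The Algorithms and their Optimality

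We say that $X$ *contains a contractively complemented copy* of $Y$ if there are linear operators $J:Y\to X$ and $P:X\to Y$ of norm at most one with $PJ=I$. Then $J$ is an isometry.

**Assumption**

(H) For some $p\in[1,\infty]$, $X$ contains a contractively complemented copy of $X\oplus_pX$.

This holds for infinite-dimensional Hilbert spaces, for $c_0$, and for $L_p([0,1];E)$ and $\ell_p(E)$ with any Banach space $E\neq\{0\}$, since each of them is isometric to such a sum. It also holds for $C[0,1]$: restrict to $[0,1/3]\cup[2/3,1]$ and interpolate linearly.

The first algorithm applies Krasnoselskii's step to a mapping with a large residual.

**ALGORITHM 1.** Take $x^0=0$. At iteration $k$, stop if $\operatorname{res}(x^k)\le\varepsilon$. Otherwise choose $j$ with $\|x^k-T_j(x^k)\|>\varepsilon$ and put $x^{k+1}:=\frac12(x^k+T_j(x^k))$.

**Theorem 3.1.** *Suppose that $X$ satisfies (H) and $0<\varepsilon\le1/4$. Then, with $1/0=\infty$,*

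$$\frac1{8\,\delta_X(8\varepsilon)}-1\ \le\ \widetilde Q(X,\varepsilon)\ \le\ Q(X,\varepsilon)\ \le\ \frac1{\delta_X(\varepsilon)}. \tag{2}$$

*In particular, these numbers are finite for all $\varepsilon$ if and only if $X$ is uniformly convex. In $L_p[0,1]$ and $\ell_p$, $1<p<\infty$, they are of exact order $\varepsilon^{-\max\{2,p\}}$ as $\varepsilon\to0$.*

The lower bound comes from the next lemma, which turns one almost flat chord of a unit ball into a hard pair of mappings.

**Lemma 3.1.** *Let $0<\varepsilon\le1/4$, $k\ge0$, $m=2(k+1)$ and $n=\lceil64m^2\ln m\rceil$. Let $E$ be a Banach space with $\delta_E(8\varepsilon)<1/(4m)$. If $X$ contains a contractively complemented copy of $\ell_p^{mn}(E)$ for some $p\in[1,\infty]$, then $\widetilde Q(X,\varepsilon)>k$.*

*Proof.* Put $\eta=1/(4m)$. By the definition of $\delta_E$, applied with $a=u+v$ and $b=u-v$, there are $u,v\in E$ with

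$$\|u\pm v\|\le1,\qquad 1-\eta<\|u\|\le1,\qquad\|v\|\ge4\varepsilon.$$

Give $W=E^n$ the norm $(\frac1n\sum_l\|w_l\|^p)^{1/p}$ and $Y=W^m$ the norm $(\frac1m\sum_i\|x_i\|^p)^{1/p}$, with maxima if $p=\infty$. Each of these norms is at least the arithmetic mean of the norms of the entries. The space $Y$ is isometric to $\ell_p^{mn}(E)$.

It suffices to verify the hypotheses of Lemma 2.3 in $Y$. They then hold in $X$ for $JT_\pm P$, with $O_s$ transported in the same way.

*Step 1: The mappings.* Define elements of $W$ by $U_i=(\sigma^i_1u,\dots,\sigma^i_nu)$ and $\mathbf v=(v,\dots,v)$. Then $\|U_i\pm\mathbf v\|\le1$. Put

$$c_i=1-2(i-1)\eta\in(\tfrac12,1],\qquad z=(c_1U_1,\dots,c_mU_m),$$

so that $\|z\|\le1$. For $x\in Y$ let

$$\xi_1(x)=c_1,\qquad\xi_{i+1}(x)=\max\{0,\ c_{i+1}-\|x_i-z_i\|\}\quad(1\le i<m),$$

and define $T_\pm$ blockwise by

$$T_\pm(x)_i=\xi_i(x)\,U_i\pm(c_i-\xi_i(x))\,\mathbf v. \tag{3}$$

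Since $\xi_i(z)=c_i$, we have $T_\pm(z)=z$. The first block of $T_\pm$ is constant, and

$$\|T_\pm(x)_{i+1}-T_\pm(y)_{i+1}\|=|\xi_{i+1}(x)-\xi_{i+1}(y)|\,\|U_{i+1}\mp\mathbf v\|\le\|x_i-y_i\|.$$

Thus $T_+$ and $T_-$ are nonexpansive.

*Step 2: For fixed $x$, the event $\xi_{i+1}(x)>0$ is rare.* This event depends only on $\sigma^i$. Write $x_i=(w_1,\dots,w_n)$ and $c=c_i\|u\|\in[c_i-\eta,1]$. Take a functional $\varphi$ of norm one with $\varphi(u)=\|u\|$, and let $t_l$ be the point of $[-c,c]$ nearest to $\varphi(w_l)$. Then

$$\|w_l-c_i\sigma^i_lu\|\ge|\varphi(w_l)-c\sigma^i_l|\ge|t_l-c\sigma^i_l|=c-\sigma^i_lt_l.$$

Averaging over $l$ gives

$$\|x_i-z_i\|\ge c_i-\eta-\frac1n\sum_l\sigma^i_lt_l.$$

Since $c_{i+1}=c_i-2\eta$, the inequality $\xi_{i+1}(x)>0$ forces $\frac1n\sum_l\sigma^i_lt_l>\eta$. By Lemma 2.2 this has probability at most $\exp(-n\eta^2/2)\le m^{-2}$.

*Step 3: The hypotheses of Lemma 2.3.* Let $O_s(x)$ be the pair given by (3), with $\xi_i(x)$ replaced by $0$ for all $i>s$. The blocks with $i>s$ are then $\pm c_i\mathbf v$ and contain no random signs. So (a) holds.

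The pair $O_s(x)$ differs from the true pair only if $\xi_{i+1}(x)>0$ for some $i\ge s$. These events are independent of $\sigma^1,\dots,\sigma^{s-1}$, so Step 2 gives (b).

Finally, the components of $O_{k+1}(x)$ differ by $2c_i\mathbf v$ in each of the last $m/2$ blocks. Their distance therefore exceeds $\|v\|/2\ge2\varepsilon$, which is (c). □

*Proof of Theorem 3.1.* Iterating (H) shows that $X$ contains a contractively complemented copy of $\ell_p^r(X)$ for every $r$. If $k=\widetilde Q(X,\varepsilon)$ is finite, Lemma 3.1 with $E=X$ therefore forces $\delta_X(8\varepsilon)\ge1/(8(k+1))$. This is the lower bound.

For the upper bound, apply Lemma 2.1 with $R=1$ to $x^k-z^*$ and $T_j(x^k)-z^*$. Each iteration of Algorithm 1 that does not stop satisfies

$$\|x^{k+1}-z^*\|\le\|x^k-z^*\|-\delta_X(\varepsilon).$$

So there are at most $\lfloor1/\delta_X(\varepsilon)\rfloor$ such iterations. If that many occur, the next point solves (CF) and need not be tested. □

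We turn to the scheme of [6]. There the mapping $V(x)=x-\frac1\alpha\nabla_2f(x,x)$, built from the upper-level bifunction $f$, is a contraction. Only this property is needed below.

**ALGORITHM 2.** Let $V:X\to X$ be a contraction with constant $q\in[0,1)$. Let $T=\sum_j\mu_jT_j$ with $\mu_j>0$ and $\sum_j\mu_j=1$. Put $a=2/(1-q)$ and $\lambda_k=a/(k+a)$. Starting from $x^0\in X$, define

$$x^{k+1}:=\lambda_kV(x^k)+(1-\lambda_k)T(x^k).$$

**Proposition 3.1.** *Let $M>0$ be at least $\|x^0-z^*\|$ and $\|V(z^*)-z^*\|/(1-q)$. Then, in any Banach space,*

$$\sum_j\mu_j\,\delta_X\big(\|x^k-T_j(x^k)\|/M\big)\le2\lambda_k.$$

*In particular, for $V\equiv0$, $x^0=0$ and $\mu_j=1/N$, the point $x^k$ solves (CF) as soon as $k\ge4N/\delta_X(\varepsilon)$.*

*Proof.* By induction, $x^k$, $V(x^k)$ and $T(x^k)$ lie within $M$ of $z^*$. Hence $D_k=\|x^{k+1}-x^k\|$ satisfies $D_0\le2M$ and

$$D_k\le\Big(1-\frac2{k+a}\Big)D_{k-1}+2M(\lambda_{k-1}-\lambda_k).$$

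As in [20], induction gives $D_k\le2M\lambda_k$. Therefore

$$\|x^k-T(x^k)\|\le D_k+\lambda_k\|V(x^k)-T(x^k)\|\le4M\lambda_k.$$

Write $x=x^k$, and take a functional $\varphi$ of norm one with $\varphi(x-z^*)=\|x-z^*\|$. By Lemma 2.1,

$$\varphi(x-T_j(x))\ge2\|x-z^*\|-\|x+T_j(x)-2z^*\|\ge2M\,\delta_X(\|x-T_j(x)\|/M).$$

Multiply by $\mu_j$ and add. The last assertion is the case $M=1$, $a=2$. □

Thus, under (H) and for fixed $N$, the scheme of [6] also attains the upper bound in (2) up to a constant factor.

Assumption (H) depends on the particular norm. The next result shows that no change of norm helps in $L_1$, $L_\infty$, $\ell_1$, $c_0$ or $C[0,1]$.

Recall that $X$ *contains the spaces $\ell_1^r$ uniformly* if, for some $C$ and every $r$, it has a subspace $C$-isomorphic to $\ell_1^r$. The five spaces above have this property, and it is preserved by renorming. By a theorem of James and Giesy [7, 10], it then holds with every $C>1$.

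**Theorem 3.2.** *If $X$ contains the spaces $\ell_1^r$ uniformly, then $\widetilde Q(X,\varepsilon)=\infty$ for $0<\varepsilon\le1/4$.*

*Proof.* Fix $k$, and let $m,n$ be as in Lemma 3.1. Put $r=mn$, $\eta=1/(2m)$ and $\theta=1/(2m^2)$. Since $\ell_1^2$ is isometric to $\ell_\infty^2$, there are $u_l,v_l\in X$ $(1\le l\le r)$ such that, for all real $a_l,b_l$,

$$\frac{1-\eta}r\sum_l\max\{|a_l|,|b_l|\}\le\Big\|\sum_l(a_lu_l+b_lv_l)\Big\|\le\frac1r\sum_l\max\{|a_l|,|b_l|\}. \tag{4}$$

*Step 1: The mappings.* List the entries of $\sigma^1,\dots,\sigma^m$ consecutively as $\sigma_1,\dots,\sigma_r$, and put $z=\sum_l\sigma_lu_l\in B$. For real $\tau$ let $\tau_l$ be the point of $[0,1]$ nearest to $r\tau-l+1$, and define

$$\Gamma_\pm(\tau)=\sum_l\big(\tau_l\sigma_lu_l\pm(1-\tau_l)v_l\big).$$

By (4) these curves are 1-Lipschitz. They equal $z$ for $\tau\ge1$, and for $\tau\le s/m$ they involve only $\sigma^1,\dots,\sigma^s$.

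For $0\le i\le m$ put

$$D_i(x)=\mathbb E\big[\|x-z\|\ \big|\ \sigma^1,\dots,\sigma^i\big],\qquad\phi_i(x)=1-D_i(x)+(m-i)\theta,$$

and define $T_\pm(x)=\Gamma_\pm(\max_i\phi_i(x))$. Each $\phi_i$ is 1-Lipschitz, so $T_\pm$ are nonexpansive. Since $\phi_m(z)=1$, both fix $z$.

*Step 2: The hypotheses of Lemma 2.3.* Reversing all the signs in $\sigma^{i+1},\dots,\sigma^m$ preserves the conditional distribution and moves $z$ by at least $2(1-\eta)(1-i/m)$. Hence $D_i(x)\ge(1-\eta)(1-i/m)$ for every $x$, and so

$$\phi_i(x)\le i/m+\eta+m\theta=(i+1)/m.$$

Let $O_s(x)$ be the pair $\Gamma_\pm(\max_{i<s}\phi_i(x))$. Its argument is at most $s/m$, which gives (a). For $s=k+1$ the argument is at most $1/2$. By (4) the two components are then at least $1-\eta>1/2$ apart, which gives (c).

The pair $O_s(x)$ differs from the true pair only if $\phi_i(x)>\phi_{i-1}(x)$ for some $i\ge s$, that is, if $D_i(x)<D_{i-1}(x)-\theta$. Given $\sigma^1,\dots,\sigma^{i-1}$, the variable $D_i(x)$ has mean $D_{i-1}(x)$ and changes by at most $2/r$ with each sign of $\sigma^i$. By Lemma 2.2 the probability is at most $\exp(-n/(8m^2))\le m^{-2}$ for each $i$. This gives (b).

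Thus $\widetilde Q(X,\varepsilon)>k$ for every $k$. □

**Remark 3.1.** *Both lower bounds remain valid if the algorithm may evaluate the mappings at any fixed number $b$ of points in each step. The union bound in Lemma 2.3 acquires a factor $b$, which is absorbed by increasing $n$.*

## 4 Special Cases

A space of finite dimension $d\ge2$ never satisfies (H), and in it (CF) can always be solved by searching a net. We first consider an arbitrary norm and then the $\ell_1$ norm.

**Theorem 4.1.** *Let $\dim X=d\ge2$ and $0<\varepsilon\le1$.*

*(i) If $X$ is strictly convex, then $Q(X,\varepsilon)\le d(d+1)\ln\big(4/\delta_X(\varepsilon/7)\big)$.*

*(ii) If the unit sphere contains a segment of length $\Lambda>0$, then $\widetilde Q(X,\varepsilon)\ge\Lambda/(6\varepsilon)-1$.*

*(iii) $\widetilde Q(\ell_\infty^d,\varepsilon)\ge\frac23(2\varepsilon)^{-(d-1)}-1$.*

*(iv) For every norm, $Q(X,\varepsilon)\le(C/\varepsilon)^{d-1}$ with an absolute constant $C$.*

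Let $\alpha,\gamma\in(0,1)$, let $Z\subset2B$ be a compact set of positive volume, and let $\pi$ be the uniform probability on $Z$. We call $x$ an *$(\alpha,\gamma)$-center* of $Z$ if

$$\pi\{z:\ \|y-z\|>\|x-z\|+\gamma\}\ge\alpha\quad\text{whenever }\|y-x\|>\varepsilon.$$

**ALGORITHM 3.** Take $Z_0=2B$. At iteration $k$, choose an $(\alpha,\gamma)$-center $x^k$ of $Z_k$, and stop if $\operatorname{res}(x^k)\le\varepsilon$. Otherwise take $y^k=T_j(x^k)$ with $\|y^k-x^k\|>\varepsilon$ and put

$$Z_{k+1}:=\{z\in Z_k:\ \|y^k-z\|\le\|x^k-z\|+\gamma\}.$$

**Lemma 4.1.** *If every such $Z$ has an $(\alpha,\gamma)$-center, then $Q(X,\varepsilon)\le(d/\alpha)\ln(4/\gamma)$.*

*Proof.* Since $\|y^k-z^*\|\le\|x^k-z^*\|$, every $Z_k$ contains the ball of radius $\gamma/2$ about $z^*$. After $k$ iterations without stopping, comparing volumes gives $(\gamma/4)^d\le(1-\alpha)^k$. Hence $k\le(d/\alpha)\ln(4/\gamma)$. After the largest possible number of such iterations, the next center solves (CF) and need not be tested. □

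*Proof of Theorem 4.1.* (i) Fix $Z$ and $\pi$. For each $x$, the gradient $g_z(x)$ of the norm at $x-z$ exists for almost every $z$. Define

$$\mathcal C(x)=\Big\{c\in X^*:\ \pi\{z:\langle g_z(x)-c,v\rangle\ge0\}\ge\tfrac1{d+1}\ \ \forall v\in X\Big\}.$$

Rado's theorem [19] says that every Borel probability on $\mathbb R^d$ has a point such that each closed half-space containing it has measure at least $1/(d+1)$. So $\mathcal C(x)\neq\emptyset$. This set is an intersection of half-spaces and lies in the dual unit ball $B^*$.

If $x_n\to x$, then $g_z(x_n)\to g_z(x)$ for almost every $z$. By Fatou's lemma, $\mathcal C$ therefore has a closed graph. Apply Kakutani's theorem on $5B\times B^*$ to

$$(x,c)\mapsto\operatorname{argmin}_{5B}\langle c,\cdot\rangle\times\mathcal C(x).$$

We obtain $x\in5B$ and $c\in\mathcal C(x)$ with $\langle c,y-x\rangle\ge0$ for all $y\in5B$.

We have $\langle g_z(x),x\rangle\ge\|x-z\|-\|z\|\ge\|x\|-4$. Taking $v=-x$ and $y=0$ gives $\|x\|-4\le\langle c,x\rangle\le0$. So $x$ is interior to $5B$, and $c=0$.

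Now let $\|y-x\|>\varepsilon$. On a set of measure at least $1/(d+1)$ we have $\langle g_z(x),y-x\rangle\ge0$. For these $z$, both $\|y-z\|$ and $\|\frac12(x+y)-z\|$ are at least $\|x-z\|$, and $\|x-z\|\le6$. If $\|y-z\|\le7$, Lemma 2.1 gives

$$\|y-z\|-\|x-z\|\ge7\delta_X(\varepsilon/7).$$

Otherwise this difference exceeds $1$. By compactness $\delta_X(\varepsilon/7)>0$. Thus $x$ is a center with $\alpha=1/(d+1)$ and $\gamma=\delta_X(\varepsilon/7)$, and Lemma 4.1 applies.

(ii) Let the segment be $[u-v,u+v]$, and take a functional $\varphi$ of norm one with $\varphi(u)=1$. Put $\rho=2\varepsilon/\|v\|=4\varepsilon/\Lambda$. Let $G\subset[-1,1]$ be a grid of spacing $2\rho$ with more than $1/\rho$ points. For $w\in G$ define

$$h(s)=\min\{\rho,|s-w|\},\qquad T_\pm(x)=\varphi(x)u\pm h(\varphi(x))v.$$

These mappings fix $wu\in B$. They are nonexpansive because $\|au+bv\|\le|a|$ when $|b|\le|a|$.

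Run a deterministic $k$-step algorithm with $h$ replaced by the constant $\rho$. Each of its $k+1$ points, the output included, satisfies $|\varphi(x)-w|<\rho$ for at most one $w$. For every other $w$ this run is the true one, and by (1) its output has residual at least $2\varepsilon$. Averaging over $w$ shows that $(\widetilde Q+1)/|G|\ge2/3$, which proves (ii).

(iii) Write $x=(x',x_d)$, and use $T_\pm(x)=(x',\pm\min\{\rho,\|x'-w\|_\infty\})$ with $\rho=2\varepsilon$ and $w\in G^{d-1}$. These mappings are nonexpansive and fix $(w,0)$. The argument of (ii) gives $\widetilde Q+1\ge\frac23|G|^{d-1}$.

(iv) Call a set $h$-separated if its mutual distances exceed $h$. By comparing volumes, a ball of radius $R$ in dimension $d$ contains at most $(1+2R/h)^d$ points of such a set. In particular, the unit sphere has a $\frac15$-net $\mathcal W$ with at most $11^d$ elements.

For $h=1,\frac12,\frac14,\dots$ we maintain an $h$-separated set $Z\subset B$ with $\operatorname{dist}(z^*,Z)\le h$, starting from $Z=\{0\}$. Say that $z'$ is *behind $x$ in direction* $w\in\mathcal W$ if $\|x-z'-sw\|\le h$ for some $s\ge8h$.

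*Step 1: Removing a point.* Suppose that $x\in Z$ has a point of $Z$ behind it in every direction of $\mathcal W$. Evaluate the mappings at $x$. If $x$ does not solve (CF), some $y=T_j(x)$ differs from $x$. Put $v=(y-x)/\|y-x\|$, choose $w\in\mathcal W$ with $\|v-w\|\le1/5$, and let $z'\in Z$ be behind $x$ in direction $w$.

If $\|z-z'\|\le h$, then $x-z=sv+e$ with $\|e\|\le2h+s/5<s/2$. A norming functional $\varphi$ of $x-z$ thus satisfies $s\varphi(v)\ge s-2\|e\|>0$. Consequently

$$\|y-z\|\ge\varphi(y-x)+\|x-z\|>\|x-z\|.$$

So $z\ne z^*$, and $z'$ can be removed from $Z$.

*Step 2: Existence of such an $x$.* Fix $w\in\mathcal W$, and call a point of $Z$ exceptional if no point of $Z$ is behind it in direction $w$. Cover the unit ball of $X/\mathbb Rw$ by at most $(5/h)^{d-1}$ sets of diameter at most $h$.

Two exceptional points $x,x'$ over the same set satisfy $\|x-x'-sw\|\le h$ for some $s$. Since neither is behind the other, $|s|<8h$, and so $\|x-x'\|\le9h$. Hence at most $19^d$ exceptional points lie over each set. Summing over $w$, we see that Step 1 applies whenever

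$$|Z|>P_h:=209^d(5/h)^{d-1}.$$

*Step 3: Refinement.* Repeat Step 1 until $|Z|\le P_h$. Then replace $Z$ by a maximal $\frac h2$-separated subset of $B\cap(Z+hB)$, which has at most $5^dP_h$ points, and halve $h$.

When first $h\le\varepsilon/2$, test every point of $Z$. One of them has residual at most $2h\le\varepsilon$. Each level $h\le1/2$ uses at most $5^dP_{2h}$ steps, and the last $h$ exceeds $\varepsilon/4$. The total is at most $2\cdot1045^d(10/\varepsilon)^{d-1}$. Since $d\le2(d-1)$, this proves (iv). □

The spaces $\ell_1^d$ and $\ell_\infty^d$ have the same modulus of convexity, namely zero. Nevertheless they lie at opposite ends of the range left by (ii) and (iv).

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for $d\ge2$ and $0<\varepsilon\le1/4$,*

$$\max\Big\{\frac1{3\varepsilon},\ c\Big(\frac d{\ln d}\Big)^{1/3}\Big\}-1\ \le\ \widetilde Q(\ell_1^d,\varepsilon)\ \le\ Q(\ell_1^d,\varepsilon)\ \le\ \frac{864\,d^2}\varepsilon\ln\frac{2304\,d}{\varepsilon^2}.$$

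*Proof.* The first lower bound is Theorem 4.1(ii) with $\Lambda=2$. For the second, apply Lemma 3.1 with $E=\ell_1^2$, $p=1$ and $k=\widetilde Q(\ell_1^d,\varepsilon)$. It shows that $d<2m\lceil64m^2\ln m\rceil$ for $m=2(k+1)$, which gives the bound.

For the upper bound put $\eta=\varepsilon/(144d)$. By Lemma 4.1 it suffices to find an $(\eta/6,\eta\varepsilon/4)$-center of a given set $Z$. The coordinatewise median of $\pi$ may fail, because it may fall in a gap of the distribution. We therefore tilt $\pi$ so that the gaps at the new medians have small total length.

*Step 1: The tilted measures.* Let $F_i$ be the distribution function of the coordinate $z_i$ under $\pi$. It is continuous, so $U_i=F_i(z_i)$ is uniform on $[0,1]$. Put

$$G_i(q)=\min\{s:F_i(s)\ge q\}\quad(0<q<1),\qquad\chi_i=\operatorname{sign}(\tfrac12-U_i).$$

For $t\in[-\frac1{2d},\frac1{2d}]^d$ let $\nu_t$ be the probability with density $1+\sum_lt_l\chi_l\in[\frac12,\frac32]$ with respect to $\pi$. Put $H_i(q,t)=\nu_t\{U_i\le q\}$.

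The difference quotients of $H_i$ in $q$ lie in $[\frac12,\frac32]$. So the equation $H_i(q,t)=\frac12$ has a unique root $q_i(t)$, which is continuous in $t$ and lies in $[\frac13,\frac23]$.

The function $H_i(q,t)$ is affine in $t_i$, with slope

$$\int_{\{U_i\le q\}}\chi_i\,d\pi=\min\{q,1-q\}.$$

If $t$ and $t'$ differ only in the $i$-th coordinate, it follows that

$$\tfrac13|t_i-t_i'|\le|H_i(q_i(t),t')-\tfrac12|\le\tfrac32|q_i(t)-q_i(t')|.$$

Hence, for uniformly distributed $t$, the root $q_i(t)$ falls in any given interval of length $2\eta$ with probability at most $9d\eta$.

*Step 2: Choice of the tilt.* Put $w_i(t)=G_i(q_i(t)+\eta)-G_i(q_i(t)-\eta)$. Both arguments lie in $[\frac14,\frac34]$. Fubini's theorem for the measure $dG_i$ and Step 1 give

$$\mathbb E\,w_i(t)\le9d\eta\,\big(G_i(\tfrac34)-G_i(\tfrac14)\big).$$

Moreover,

$$\int|z_i|\,d\pi=\int_0^1|G_i(q)|\,dq\ge\tfrac14\big(G_i(\tfrac34)-G_i(\tfrac14)\big).$$

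Since $\|z\|_1\le2$ on $Z$, we get $\mathbb E\sum_iw_i(t)\le72d\eta=\varepsilon/2$. Fix $t$ with $\sum_iw_i(t)\le\varepsilon/2$, drop it from the notation, and put $x_i=G_i(q_i)$.

*Step 3: The point $x$ is a center.* The function $\Psi_i(s)=\int|s-z_i|\,d\nu$ is convex, with derivative $2H_i(F_i(s))-1$. This derivative vanishes at $x_i$. It is at least $\eta$ for $s\ge G_i(q_i+\eta)$ and at most $-\eta$ for $s\le G_i(q_i-\eta)$. Hence

$$\Psi_i(s)-\Psi_i(x_i)\ge\eta(|s-x_i|-w_i)\quad\text{for all }s.$$

Let $D=\|y-x\|_1>\varepsilon$ and $g(z)=\|y-z\|_1-\|x-z\|_1$. Adding the last inequalities gives

$$\int g\,d\nu\ge\eta(D-\varepsilon/2)\ge\eta D/2.$$

Since $g\le D$, we obtain $\nu\{g>\eta D/4\}\ge\eta/4$. As $\pi\ge\frac23\nu$, it follows that $\pi\{g>\eta\varepsilon/4\}\ge\eta/6$. □

Algorithm 3 saves evaluations, but we make no claim about the cost of computing its centers. At the price of a larger polynomial, the $\ell_1$ problem can also be solved with few arithmetic operations. We do this by lifting it to a Hilbert space and using projections.

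Let $\Omega=\{1,\dots,d\}\times[-1,1]$, with Lebesgue measure on each interval. For $x\in[-1,1]^d$ define $\Phi_x\in L_2(\Omega)$ by $\Phi_x(l,s)=\operatorname{sign}(s-x_l)$. For $x,y,z\in[-1,1]^d$ and $g=\frac12(\Phi_x-\Phi_y)$, direct integration gives

$$\|g\|_2^2=\|x-y\|_1,\qquad\langle g,\Phi_z\rangle=\|y-z\|_1-\|x-z\|_1. \tag{5}$$

Divide $[-1,1]$ into $\lceil32d/\varepsilon\rceil$ equal closed cells. For an index $i$ and a cell $I$, let $K(i,I)$ be the set of $\psi:\Omega\to[-1,1]$ such that every $\psi(l,\cdot)$ is nondecreasing, and $\psi(i,\cdot)$ equals $-1$ to the left of $I$ and $1$ to the right of $I$. This set is closed and convex in $L_2(\Omega)$. It contains $\Phi_{z^*}$ if $z_i^*\in I$.

**ALGORITHM 4.** Put $\eta=\varepsilon/(64d)$, $\theta=\eta/(2d)$ and $L=16d/(\theta^2\varepsilon)$. For each $i$ let $I_i$ be the leftmost cell. Whenever $I_i$ is assigned, set $\psi^i:=\Phi_{be_i}$, where $b$ is the midpoint of $I_i$ and $e_i$ is the $i$-th unit vector. Repeat the following.

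1. Draw $t$ uniformly from $[0,1]^d$ until $\psi=\sum_it_i\psi^i$ satisfies $\operatorname{meas}\{|\psi|\le\eta\}\le\varepsilon/4$.
2. Choose $x\in[-1,1]^d$ such that each $\psi(l,\cdot)$ is nonpositive to the left of $x_l$ and nonnegative to its right. Stop if $\operatorname{res}(x)\le\varepsilon$.
3. Take $j$ with $\|x-T_j(x)\|_1>\varepsilon$. Let $y$ be the coordinatewise truncation of $T_j(x)$ to $[-1,1]^d$, and put $g=\frac12(\Phi_x-\Phi_y)$.
4. For an index $i$ maximizing $\langle g,\psi^i\rangle$, replace $\psi^i$ by the projection of $\psi^i-\theta g$ onto $K(i,I_i)$. If $\psi^i$ has now been updated more than $L$ times with this cell, move $I_i$ to the next cell.

**Theorem 4.3.** *For $X=\ell_1^d$ and $0<\varepsilon\le1$, Algorithm 4 almost surely solves (CF) within $O(d^7/\varepsilon^4)$ steps. Apart from the evaluations, its expected number of real arithmetic operations, comparisons and random draws is polynomial in $d$, $N$ and $1/\varepsilon$.*

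*Proof.* If $s\notin I_l$, then $|\psi^l(l,s)|=1$, and so $\Pr(|\psi(l,s)|\le\eta)\le2\eta$. The cells $I_l$ have total length at most $\varepsilon/16$. The expected measure in item 1 is thus at most $\varepsilon/16+4d\eta=\varepsilon/8$. Each draw therefore succeeds with probability at least $1/2$.

In item 3, since $z^*$ lies in the cube,

$$\|T_j(x)-y\|_1+\|y-z^*\|_1=\|T_j(x)-z^*\|_1\le\|x-z^*\|_1.$$

By (5) this gives $\langle g,\Phi_{z^*}\rangle\le0$. It also gives $\|T_j(x)-y\|_1\le\|x-y\|_1$, so that $\|g\|_2^2=\|x-y\|_1>\varepsilon/2$.

By the choice of $x$, we have $g\psi=|\psi|$ almost everywhere on the support of $g$, which has measure $\|g\|_2^2$. Hence

$$\langle g,\psi\rangle\ge\eta(\|g\|_2^2-\varepsilon/4)\ge\tfrac\eta2\|g\|_2^2.$$

The index in item 4 therefore satisfies $\langle g,\psi^i\rangle\ge\theta\|g\|_2^2$.

If $z_i^*\in I_i$, the update decreases $\|\psi^i-\Phi_{z^*}\|_2^2$ by at least $\theta^2\|g\|_2^2>\theta^2\varepsilon/2$. This squared distance is at most $8d$, so at most $L$ such updates occur. Thus $I_i$ never leaves a cell containing $z_i^*$. The number of steps is consequently at most

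$$d\lceil32d/\varepsilon\rceil(L+1)+1=O(d^7/\varepsilon^4).$$

All the functions involved are step functions, and an update adds at most two breakpoints for each $l$. The projection onto $K(i,I_i)$ separates over $l$. Each part is a weighted isotonic regression, taken on $I_i$ when $l=i$, followed by truncation to $[-1,1]$. The pool-adjacent-violators algorithm [1] computes it with a number of operations linear in the number of pieces. □

**An illustrative example.** Let $\sigma:[0,1]\to\{-1,1\}$ be measurable with $\int_0^1\sigma=0$. Consider in $L_1[0,1]$ the two integral equations

$$x(t)=T_\pm(x)(t):=\pm1+(\sigma(t)\mp1)\int_0^1\sigma(s)x(s)\,ds. \qquad (I)$$

Since $\|\sigma\mp1\|_1=1$, both operators are nonexpansive, and $x=\sigma$ solves both equations. Their mean fixes $0$, although $\operatorname{res}(0)=1$. So Algorithm 2 with equal weights, $V\equiv0$ and $x^0=0$ never moves.

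No deterministic algorithm with a bounded number of steps does better on the family (I). Answer its $k$ points with the constant functions $1$ and $-1$, and let $x^1,\dots,x^{k+1}$ be these points and its output. By the Hobby–Rice theorem [9], any finitely many integrable functions are annihilated by some function with values $\pm1$. Choose $\sigma$ annihilating $1,x^1,\dots,x^{k+1}$. Then all the answers were correct, and (1) gives $\operatorname{res}(x^{k+1})\ge1$.

## 5 Conclusion

In Banach spaces containing a contractively complemented copy of $X\oplus_pX$, the cost of finding an approximate common fixed point is the reciprocal of the modulus of convexity, in the sense of (2). In these spaces uniform convexity is necessary for any splitting algorithm with a uniform bound at every accuracy, and averaging is optimal up to the constants in (2). In finite dimension the modulus no longer determines the cost. The space $\ell_\infty^d$ has the worst possible order $\varepsilon^{-(d-1)}$, whereas $\ell_1^d$ admits polynomial algorithms.

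We have not determined the exact dependence on $d$ in Theorem 4.2, whether its logarithm is necessary, or the exponent of $1/\varepsilon$ for a general polyhedral norm.

## References

[1] Barlow R.E., Bartholomew D.J., Bremner J.M., Brunk H.D.: Statistical Inference under Order Restrictions, *Wiley* (1972).

[2] Bruck R.E.: Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.* **179**, 251-262 (1973).

[3] Chen X., Li Y., Yannakakis M.: Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC* (2024).

[4] Contreras J.P., Cominetti R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces, *Math. Program.* **199**, 343-374 (2023).

[5] Diakonikolas J., Guzmán C.: Lower bounds for parallel and randomized convex optimization, *J. Mach. Learn. Res.* **21** (2020).

[6] Duc P.M., Muu L.D.: A splitting algorithm for a class of bilevel equilibrium problems involving nonexpansive mappings, preprint (2015).

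[7] Giesy D.P.: On a convexity condition in normed linear spaces, *Trans. Amer. Math. Soc.* **125**, 114-146 (1966).

[8] Haslebacher S., Lill J., Schnider P., Weber S.: Query-efficient fixpoints of $\ell_p$-contractions, *Proc. FOCS* (2025).

[9] Hobby C.R., Rice J.R.: A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* **16**, 665-670 (1965).

[10] James R.C.: Uniformly non-square Banach spaces, *Ann. of Math.* **80**, 542-550 (1964).

[11] Kirk W.A., Martinez-Yañez C.: Approximate fixed points for nonexpansive mappings in uniformly convex spaces, *Ann. Polon. Math.* **51**, 189-193 (1990).

[12] Krasnoselskii M.A.: Two remarks on the method of successive approximations, *Uspekhi Mat. Nauk* **10**, 123-127 (1955).

[13] Lee J.: Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484 (2026).

[14] Lindenstrauss J., Tzafriri L.: Classical Banach Spaces II, *Springer* (1979).

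[15] McDiarmid C.: On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 148-188 (1989).

[16] Mulmuley K., Vazirani U.V., Vazirani V.V.: Matching is as easy as matrix inversion, *Combinatorica* **7**, 105-113 (1987).

[17] Nemirovski A.: On parallel complexity of nonsmooth convex optimization, *J. Complexity* **10**, 451-463 (1994).

[18] Park J., Ryu E.K.: Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML* (2022).

[19] Rado R.: A theorem on general measure, *J. London Math. Soc.* **21**, 291-300 (1946).

[20] Sabach S., Shtern S.: A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* **27**, 640-660 (2017).

[21] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, arXiv:2612.31196 (2026).
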